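# The price of predecessor following in platoons with uncertain vehicles and proportional asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Herman, Martinec, Hurák and Šebek showed that a string-stable bidirectional platoon can be replaced by a string-stable predecessor-following one. We determine how much speed the replacement can cost. The vehicles are identical, have one integrator and are otherwise stable. Their linear controllers measure only distances, and one design must serve every model in a given set. Gain and asymmetry $\epsilon<1$ are constant except at a bounded number of vehicles at the ends. We prove that the least lag per vehicle under predecessor following is at most $(1+\epsilon)/(1-\epsilon)$ times the bidirectional one. This factor is the best possible, already for sets of two models and with controllers of any order. For a single model without imaginary zeros, nothing is lost. For finite sets of minimum-phase models of equal relative degree, the phase spread at which arbitrarily small lag becomes impossible is $180^\circ$ for predecessor following and $360^\circ$ for bidirectional control. A gap also arises from an uncertain mass alone, if the drag is small and the actuator is non-minimum-phase.

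**Index Terms**—Vehicular platoon, string stability, predecessor following, asymmetric control, fundamental limitations.

## I. Introduction

A vehicle in a platoon without communication can react to the gap in front of it, or to the gaps on both sides. The first strategy is *predecessor following* (PF) and the second is *bidirectional control*. With two integrators in the open loop and identical controllers, disturbances grow exponentially along the platoon under PF [2]. They also do so when the rear gap enters with a constant weight $\epsilon<1$ [3], [4]. With one integrator both strategies can be string-stable, and the designer has to choose between them.

Herman, Martinec, Hurák and Šebek [1] studied this choice for vehicles of arbitrary order. They gave one necessary and one sufficient test for string stability. They also showed that a string-stable bidirectional controller becomes a string-stable PF controller once its gain is lowered enough [1, Lem. 3]. Since the result may be slow, they suggested redesigning it. They expected PF to converge faster for the same control effort, but noted that they could not guarantee this.

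Other comparisons concern particular models or controller structures. Asymmetry improves the stability margin over symmetric control [5], PF converges faster than symmetric control of double integrators [6], and looking backward damps traffic waves [7]. Lower bounds on the time headway are known for controllers of fixed structure that use the vehicle's own velocity [8]. General limits on string stability under a limited communication range are given in [9]. We know of no comparison in which both strategies are optimized over all linear controllers for a common set of vehicle models.

This paper makes that comparison for identical vehicles with one integrator and otherwise stable dynamics. The weights are constant except near the ends of the platoon. Speed is measured by the lag per vehicle in a long platoon, and control effort is not limited. We obtain the following results.

1. An ellipse test is necessary for string stability. It is also sufficient after an arbitrarily small gain reduction and a retuning of the end vehicles (Sec. III).
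2. PF loses at most the factor $(1+\epsilon)/(1-\epsilon)$. For one known model without imaginary zeros, a redesign removes the whole loss (Sec. IV-A).
3. There are pairs of models for which the loss is arbitrarily close to this factor, whatever the redesign (Sec. IV-B).
4. For finite minimum-phase sets of equal relative degree, a rear sensor doubles the phase spread that is compatible with arbitrarily small lag (Sec. IV-C).
5. If the mass is uncertain by a factor $\kappa$ and the actuator is non-minimum-phase, the loss against the best asymmetry tends to $\sqrt\kappa$ as the drag vanishes (Sec. IV-D).

Items 2 and 3 are the main result. They give the sharp quantitative form of [1, Lem. 3] for these designs. They also show that the expected advantage of PF can fail by an arbitrarily large factor once the model is uncertain.

## II. Vehicle and platoon modelling

Vehicle $1$ is the leader, vehicles $2,\dots,N$ follow it, and $y_i$ are the positions. A *model* is a transfer function $G(s)=\overline G(s)/s$, where $\overline G$ is real rational, proper and stable, and $\overline G(0)=1$. A *controller* is a proper real rational $R\ne0$ that has no pole-zero cancellation with $G$ in $\operatorname{Re}s\ge0$. We write
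$$M=RG,\qquad w=1/M .$$
The controller of vehicle $i$ is driven by
$$e_i=\mu_i\big[(y_{i-1}-y_i)-\epsilon_i(y_i-y_{i+1})\big]+r_i ,$$
where $\mu_i>0$, $\epsilon_i\ge0$, $\epsilon_N=0$, and $r_i$ is an external input. This is the control law of [1], with the gains of [1, Remark 1]. Let $L_{\rm r}$ be its Laplacian without the leader's row and column.

If the input acts at vehicle $C$, then $y_i=F_iy_{i-1}$ for $i>C$ and $y_i=H_iy_{i+1}$ for $i<C$. Here $H_1=0$ and
$$F_i=\frac1{1+\epsilon_i+w/\mu_i-\epsilon_iF_{i+1}},\qquad H_i=\frac{\epsilon_i}{1+\epsilon_i+w/\mu_i-H_{i-1}}. \tag{1}$$

**Definition 1** (after [1, Def. 2])**.** The platoon is *string-stable* if it is asymptotically stable and all $F_i$ and $H_i$ are stable with $\mathcal H_\infty$ norm at most one.

### A. Uniform designs and their lag

**Definition 2.** A *uniform design* $(R,\epsilon)$, $0\le\epsilon<1$, has $\mu_i=1$ and $\epsilon_i=\epsilon$ except at the first $n$ and last $n$ followers. The number $n$ and the weights of these vehicles do not depend on $N$. The design is string-stable if its platoons are string-stable for all large $N$. The *plain platoon* has $\mu_i=1$ for all $i$ and $\epsilon_i=\epsilon$ for all $i<N$.

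Let $T_N=y_N/y_1=\prod F_i$. After a unit step in the leader's position, the integrated error of the last vehicle is $\int_0^\infty(1-y_N)\,dt=-T_N'(0)$. By (1), $F_i(0)=1$ and $F_i'(0)=-w'(0)/\mu_i+\epsilon_iF_{i+1}'(0)$. Hence a uniform design has
$$-T_N'(0)=hN+O(1),\qquad h=\frac1{(1-\epsilon)R(0)}. \tag{2}$$
We call $h$ the *lag*. It is also the steady-state increase of each gap far from the ends, per unit of the leader's velocity.

### B. Wave transfer function

Define
$$\Gamma=\frac{1+\epsilon}{1-\epsilon},\qquad \rho=\rho(\epsilon)=\frac{(1-\epsilon)^2}{1+\epsilon},\qquad J_\epsilon(Z)=\frac{(1-Z)(1-\epsilon Z)}Z .$$
We write points of the $w$-plane as $w=-u+\jmath v$ and introduce the open ellipse
$$E_\epsilon=\Big\{\,v^2<\rho\,u\Big(2-\frac u{1+\epsilon}\Big)\Big\}. \tag{3}$$
The set $D_\lambda=\lambda E_0$ is the disc $|w+\lambda|<\lambda$, in which $\operatorname{Re}(1/w)<-1/(2\lambda)$.

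**Lemma 1.** The map $J_\epsilon$ and the ellipse have the following properties.

a) $J_\epsilon$ is injective on $|Z|<\epsilon^{-1/2}$. It maps $|Z|\le1$ onto the complement of $E_\epsilon$ in the Riemann sphere.

b) For $0\le t\le\epsilon$ we have $\frac{\rho(\epsilon)}{\rho(t)}E_t\subset E_\epsilon$. Moreover, $D_\rho\subset E_\epsilon\subset D_{1+\epsilon}$.

c) Points of $E_\epsilon$ satisfy $v^2<2\rho u$. For $0<c<1$ we have $\overline{E_\epsilon}\setminus\{0\}\subset c^{-1}E_\epsilon$.

*Proof.* Two distinct solutions of $J_\epsilon(Z)=w$ have product $1/\epsilon$. Also $J_\epsilon(0)=\infty$, and $J_\epsilon(e^{\jmath\phi})=(1+\epsilon)(\cos\phi-1)-\jmath(1-\epsilon)\sin\phi$ traces the boundary of (3). This proves a). Scaling (3) by $\lambda>0$ multiplies both $\rho$ and $1+\epsilon$ by $\lambda$. The set grows with each of these two parameters, which gives b) and c). ∎

**Definition 3.** A controller is *$\epsilon$-admissible* for $G$ if $w(s)\notin E_\epsilon$ whenever $\operatorname{Re}s\ge0$.

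For an admissible controller let $Z(s)=J_\epsilon^{-1}(w(s))$. This is the wave transfer function of [10]. With $V=(1+Z)/(1-Z)$ we have
$$M=\frac{V^2-1}{2(1-\epsilon)(V+\Gamma)}, \tag{4}$$
which reduces to $V=1+2M$ for $\epsilon=0$. Let $z$ run over the zeros of $G$ in $\operatorname{Re}s>0$, with multiplicity, and put
$$B(s)=\prod_z\frac{1-s/z}{1+s/z},\qquad \theta=-B'(0)=\sum_z\frac2z .$$

**Lemma 2.** An $\epsilon$-admissible controller has $0<h<\infty$ and $Z'(0)=-h$. For $x>0$, the function $xV(x)$ is nondecreasing and $V(x)/x$ is nonincreasing. For $\operatorname{Re}s>0$,
$$\operatorname{Re}V(s)\ge\frac2h\operatorname{Re}\frac1s,\qquad |Z(s)|\le|B(s)|. \tag{5}$$

*Proof.* By Lemma 1 a), $Z$ is analytic on the closed right half-plane, with $|Z|\le1$, $Z(0)=1$ and $Z(\infty)=0$. So $V$ is positive real and has the Herglotz representation
$$V(s)=c_0s+\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\varsigma(\omega),\qquad c_0\ge0,\ \varsigma\ge0 .$$
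Both monotonicity claims follow. The pole of $V$ at $0$ is therefore simple, with residue $\varsigma(\{0\})=-2/Z'(0)>0$. Since $J_\epsilon'(1)=-(1-\epsilon)$, we get $Z'(0)=-h$.

Every term of the representation has nonnegative real part, which gives the first inequality. The function $Z$ vanishes wherever $M$ does, to the same order. The maximum principle for $Z/B$ gives the second inequality. ∎

## III. Test for string stability

The boundary of $E_\epsilon$ is, up to sign, the symbol curve of a Toeplitz matrix [11] and the eigenvalue locus of circular platoons [12]. Its relevance is thus expected, and part c) below rests on an explicit solution of the kind used in [3]. The new part is b), which meets Definition 1 at every vehicle of a finite platoon.

**Theorem 1.** Let $0\le\epsilon<1$.

a) If a uniform design $(R,\epsilon)$ is string-stable for $G$, then $R$ is $\epsilon$-admissible for $G$.

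b) For every $c\in(0,1)$ there are end weights, depending only on $\epsilon$ and $c$, such that the uniform design $(cR,\epsilon)$ is string-stable for $G$ whenever $R$ is $\epsilon$-admissible for $G$.

c) The plain platoon is stable for all $N$ and has $\sup_N\|T_N\|_\infty<\infty$ if and only if $R$ is $\epsilon$-admissible.

The proof is in Appendix A.

The tests of [1] ask whether $w$ avoids a disc $D_\lambda$. The eigenvalue bounds of [1, Lem. 1] give $\lambda=\rho/2$ for the necessary test and $\lambda=2(1+\epsilon)$ for the sufficient one. By (3), the largest such disc inside $E_\epsilon$ has radius $\rho$, and the smallest one containing it has radius $1+\epsilon$. Each of the two radii is therefore a factor of two from the best disc approximation of the ellipse test.

Let $\mathcal G$ be a set of models. All followers share one model from $\mathcal G$, but the designer does not know which. Denote by $h_\epsilon(\mathcal G)$ the infimum of the lag over uniform designs with asymmetry $\epsilon$ that are string-stable for every $G\in\mathcal G$. Theorem 1 gives
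$$h_\epsilon(\mathcal G)=\inf\Big\{\frac1{(1-\epsilon)R(0)}:\ R\text{ is $\epsilon$-admissible for all }G\in\mathcal G\Big\}. \tag{6}$$

**Remark 1.** The last vehicle of the plain platoon is itself a predecessor follower. Without end weights, Definition 1 would thus impose the PF condition on $R$ because of a single vehicle. By Theorem 1 c), the same number $h_\epsilon$ results if we keep the plain platoon and require only stability and a bound on $\|T_N\|_\infty$ independent of $N$.

**Remark 2.** Under Definition 1, PF gains nothing from giving each vehicle its own controller. Each controller must be $0$-admissible, so each vehicle adds a lag of at least $h_0$. Heterogeneous controllers can help if only the gains from the leader are constrained [13].

## IV. Price of predecessor following

### A. Upper bound on the loss

**Theorem 2.** Let $0\le\epsilon<1$.

a) If $R$ is $\epsilon$-admissible for $G$, then $\rho R$ is a string-stable PF controller for $G$. Consequently, every set of models satisfies
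$$h_0(\mathcal G)\le\frac{1+\epsilon}{1-\epsilon}\,h_\epsilon(\mathcal G). \tag{7}$$

b) If $G$ has no imaginary zeros, then $h_\epsilon(\{G\})=\theta$, independently of $\epsilon$.

*Proof.* a) Since $D_\rho\subset E_\epsilon$, the function $w/\rho$ avoids $E_0$. The lag of $\rho R$ under PF is $1/(\rho R(0))=\Gamma h$.

b) Letting $s\to0$ along the real axis in the second inequality of (5) gives $h\ge\theta$. For the converse, take $\sigma>0$ and an integer $\nu$ at least the relative degree of $G$. Put
$$Z_\sigma=\frac{B(s)}{(1+\sigma s)^\nu},\qquad \theta_\sigma=-Z_\sigma'(0)=\theta+\nu\sigma. \tag{8}$$
In the closed right half-plane, $|Z_\sigma|<1$ except at $s=0$. Hence $R=1/(G\,J_\epsilon(Z_\sigma))$ is proper and has neither poles nor zeros there. It is $\epsilon$-admissible with lag $\theta_\sigma$. Now let $\sigma\to0$. ∎

For $\epsilon=0$, part b) is a form of the classical limitation imposed by right half-plane zeros [14]. It supports the preference for PF in [1] when the vehicle is known exactly. However, the redesign inverts the model, whereas the gain reduction in a) does not use the model at all.

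### B. Two models for which redesign does not help

**Theorem 3.** For $\tau>1$ let $\mathcal G_\tau$ consist of
$$G_1=\frac1{s(1+s)},\qquad G_2=\frac{(1+\tau s)^2}{s(1+s/\tau)^2}.$$
Then $h_\epsilon(\mathcal G_\tau)\le2(1-\epsilon)/(1+\epsilon)$ for all $\epsilon\in[0,1)$, while $h_0(\mathcal G_\tau)\to2$ as $\tau\to\infty$. Hence the factor in (7) cannot be lowered for any $\epsilon$.

*Proof.* Take the proportional controller $R=1/(2\rho)$, whose lag is $2/\Gamma$. For $G_1$ we have $w=2\rho(s^2+s)$. If $\operatorname{Re}s\ge0$ and $\omega=\operatorname{Im}s$, then $u\le2\rho\omega^2$ and $|v|\ge2\rho|\omega|$. So $v^2\ge2\rho u$ and $w\notin E_\epsilon$. The model $G_2$ is positive real, because its phase stays in $[-\pi/2,\pi/2]$. For it, $\operatorname{Re}w\ge0$ and again $w\notin E_\epsilon$. By (6) this proves the upper bound, including $h_0\le2$.

Now let $R$ be any controller that is $0$-admissible for both models, and let $h$ be its lag. By (4), $V_2=1+(G_2/G_1)(V_1-1)$. For $x>0$ put
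$$p(x)=xV_1(x),\qquad q(x)=\frac{G_2(x)}{x^2G_1(x)}>0 .$$
Then $V_2(x)/x=1/x+q(x)(p(x)-x)$. For $0<x<y$, the two monotonicity properties in Lemma 2 give
$$q(y)\big(p(x)-y\big)\le\frac{V_2(y)}y\le\frac{V_2(x)}x\le\frac1x+q(x)p(x).$$
For fixed $x$ we have $q(x)/\tau^2\to1+x$ as $\tau\to\infty$. So $q(y)>q(x)$ for large $\tau$, and
$$\frac2h\le p(x)\le\frac{y\,q(y)+1/x}{q(y)-q(x)}.$$
The right-hand side does not depend on $R$ and tends to $y(1+y)/(y-x)$. Letting $x\to0$ and then $y\to0$ gives $\liminf_{\tau\to\infty}h_0\ge2$. ∎

Up to scaling, $G_1$ is the vehicle simulated in [1], where a lead controller makes PF fast. The second model rules out such phase lead. The lower bound holds for PF controllers of every order and every control effort.

### C. Thresholds in the phase spread

We next identify a general cause of this gap. Let $\mathcal G$ be a finite set of models of equal relative degree without zeros in $\operatorname{Re}s\ge0$. Each ratio $G/G'$ has a continuous argument on the closed right half-plane that vanishes on the real axis and at infinity. The *phase spread* is
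$$\Delta=\max_{G,G'\in\mathcal G}\ \sup_{\omega\ge0}\ \arg\frac{G(\jmath\omega)}{G'(\jmath\omega)} .$$

**Theorem 4.** For such a set $\mathcal G$ the following holds, with positive constants $c_1,c_2$ that depend only on $\mathcal G$.

a) If $\Delta<\pi$, then $h_\epsilon=0$ for all $\epsilon\in[0,1)$.

b) If $\pi<\Delta<2\pi$, then $c_1(1-\epsilon)\le h_\epsilon\le c_2(1-\epsilon)$ for all $\epsilon\in[0,1)$.

c) If $\Delta>2\pi$, then $h_\epsilon\ge c_1$ for all $\epsilon\in[0,1)$.

The proof is in Appendix B. The threshold $\pi$, and the idea of centering the phases with one filter, come from the theory of robust positive realness [15]. The range between $\pi$ and $2\pi$ is due to the rear sensor. In that range the lag of PF has a positive floor, while the bidirectional lag tends to zero as $\epsilon\to1$. An example is the pair $1/(s(1+s)^3)$ and $1/(s(1+s/20)^3)$, for which $\Delta=3\arcsin(19/21)\approx194^\circ$.

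### D. Vehicles of uncertain mass

A much smaller uncertainty produces a gap if the bandwidth is limited. Let the actuator $A(s)$ be stable and proper, with $A(0)=1$, no imaginary zeros and at least one right half-plane zero. A diagonal Padé approximation of a delay $\theta$ is an example. For drag $b>0$ and mass ratio $\kappa\ge1$ consider
$$\mathcal G^b=\Big\{G_m=\frac{b\,A(s)}{ms^2+bs}:\ 1\le m\le\kappa\Big\}.$$
The factor $b$ in the numerator only normalizes the input.

**Theorem 5.** Let $A$ and $\kappa$ be fixed.

a) As $b\to0$,
$$h_0(\mathcal G^b)\to\kappa\,\theta,\qquad \inf_{0\le\epsilon<1}h_\epsilon(\mathcal G^b)\to\sqrt\kappa\,\theta .$$

b) Let $R$ be $\epsilon$-admissible for all of $\mathcal G^b$, and let $0<c<1$. The plain platoon with controller $cR$ is stable for all $N$ and all *individual* masses $m_i\in[1,\kappa]$. The norms $\|y_i/y_1\|_\infty$ are bounded by a constant that depends only on $\epsilon$ and $c$.

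The proof is in Appendix C. By b), the gap persists for differently loaded vehicles that share one controller, with bounded gain from the leader in place of Definition 1. The convexity argument behind b) is in the spirit of [16].

## V. Conclusion

For identical vehicles with one integrator and for uniform designs, giving up the rear sensor multiplies the least string-stable lag by at most $(1+\epsilon)/(1-\epsilon)$. Two possible vehicle models suffice to approach this factor, whereas one known model without imaginary zeros causes no loss. In this setting the benefit of rear coupling is therefore robustness. We did not treat the boundary cases $\Delta=\pi$ and $\Delta=2\pi$, limits on control effort, or weights that vary along the whole platoon. The lag describes long platoons, and the end sections in Theorem 1 may be long when $\epsilon$ or $c$ is close to one.

## Appendix A

*Proof of Theorem 1.* **a)** Suppose that $w=w(s)\in E_\epsilon$ for some $s$ with $\operatorname{Re}s\ge0$. Put $y_{n+1}=1$ and $y_i=F_i(s)y_{i-1}$ for $i>n+1$. Then $|y_i|\le1$, and by (1)
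$$y_{i-1}=(1+\epsilon+w)y_i-\epsilon y_{i+1} \tag{9}$$
for $n+2\le i\le N-n$. The nonzero roots of $\xi^2-(1+\epsilon+w)\xi+\epsilon$ are the reciprocals of the solutions of $J_\epsilon(Z)=w$. By Lemma 1 a) they lie in the open unit disc. Iterating (9) from the tail gives $y_{n+1}\to0$ as $N\to\infty$, a contradiction.

**b)** Let $\mu(t)=\rho(\epsilon)/\rho(t)$ and choose
$$\epsilon_i=\epsilon\min\Big\{1,\frac{i-2}n,\frac{N-i}n\Big\},\qquad\mu_i=\mu(\epsilon_i).$$
With the controller $cR$, the inverse open loop maps the closed right half-plane into the complement $W$ of $c^{-1}E_\epsilon$ in the sphere. This set is compact. We regard $F_i$ and $H_i$ as functions of $w$ and show that they are bounded by one on $W$ when $n$ is large.

*Step 1: comparison with constant weights.* Let $Z_t(w)=J_t^{-1}(w/\mu(t))$ for $0\le t\le\epsilon$. By Lemma 1, $Z_t(0)=1$ and $|Z_t|<1$ on $W\setminus\{0\}$. Fix $\zeta>1$ and $q$ with $\epsilon\zeta^2<q<1$. There is a closed disc $D$ centered at $0$ on which all $Z_t$ are analytic and satisfy $|Z_t|\le\zeta$ and $|Z_t-1|\le1/2$. The map $(t,w)\mapsto Z_t(w)$ is uniformly continuous on $[0,\epsilon]\times(W\cup D)$.

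Write $X_i=Z_{\epsilon_i}(w)$, so that $1+\epsilon_i+w/\mu_i=1/X_i+\epsilon_iX_i$. With $e=F_{i+1}-X_i$ and $e'=H_{i-1}-\epsilon_iX_i$, the recursions (1) become
$$F_i-X_i=\frac{\epsilon_iX_i^2\,e}{1-\epsilon_iX_ie},\qquad H_i-\epsilon_iX_i=\frac{\epsilon_iX_i^2\,e'}{1-X_ie'} .$$
There is $e_0>0$ such that these have modulus at most $q|e|$ and $q|e'|$ when $|e|,|e'|\le e_0$.

Between neighboring vehicles, $X_i$ and $\epsilon_iX_i$ change by at most some $d_n$, where $d_n\to0$ independently of $N$ and $w$. We have $F_N=X_N$ and $H_2=\epsilon_2X_2=0$. Once $d_n/(1-q)\le e_0$, induction from the two ends gives
$$|F_i-X_i|,\ |H_i-\epsilon_iX_i|\le\frac{q\,d_n}{1-q}\quad\text{on }W\cup D. \tag{10}$$
In particular, $|H_i|<1$ on $W$ for large $n$.

*Step 2: small $w$.* Expanding $J_t$ at $1$ gives
$$\log Z_t=-\alpha w+\frac{\alpha}{2\rho}w^2+O(w^3),\qquad\alpha=\frac1{\mu(t)(1-t)}\ge1,$$
where $\rho=\rho(\epsilon)$. By (10) and Cauchy's estimates on $D$,
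$$\log F_i=-\alpha_iw+\tfrac12\beta_iw^2+O(w^3).$$
The coefficients are real and bounded, and the remainder is uniform in $i$, $N$ and large $n$. As $n\to\infty$, we have $\alpha_i\ge1-o(1)$ and $\beta_i=\alpha_i/\rho+o(1)$ uniformly.

The set $W$ avoids $D_{\rho/c}$, so its points satisfy $u\le c|w|^2/(2\rho)$. For small $w\in W$ this gives
$$\log|F_i|=u(\alpha_i+\beta_iu)-\tfrac12\beta_i|w|^2+O(|w|^3)\le\frac{|w|^2}2\Big(\frac{c\,\alpha_i}\rho-\beta_i+O(|w|)\Big).$$
Since $c<1$, there is $\delta>0$, independent of $n$, such that this is nonpositive for $|w|\le\delta$ and all large $n$.

*Step 3: the remaining $w$.* On the compact set $[0,\epsilon]\times(W\cap\{|w|\ge\delta\})$ the maximum of $|Z_t(w)|$ is less than one. By (10), $|F_i|\le1$ there for large $n$.

*Step 4: stability.* Write the open loop without cancellations as $f/g$. The closed-loop poles are the zeros of $\det(gI+fL_{\rm r})$. Let $\operatorname{Re}s\ge0$. If $f(s)=0$, then $g(s)\ne0$ and the determinant is nonzero. Otherwise, Gaussian elimination of $wI+L_{\rm r}$ from the last row has the nonzero pivots $\mu_i/F_i$.

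**c)** The plain platoon satisfies (9) for $2\le i\le N$, with $y_{N+1}=y_N$. If $w=J_\epsilon(Z)$ and $\epsilon|Z|^2<1$, solving this recurrence gives
$$T_N=\frac{(1-\epsilon Z^2)Z^{N-1}}{1-\epsilon Z+\epsilon Z(1-Z)(\epsilon Z^2)^{N-1}} . \tag{11}$$
The eigenvalues of $L_{\rm r}$ are real and positive [1, Lem. 1]. Symmetrization and Gershgorin's theorem bound them by $(1+\sqrt\epsilon)^2<2(1+\epsilon)$. Their negatives thus lie in $E_\epsilon$, and an admissible controller stabilizes every plain platoon. For such a controller, (11) gives $\|T_N\|_\infty\le(1+\epsilon)/(1-\epsilon-2\epsilon^N)$ for large $N$.

If $R$ is not admissible, then $w(s)$ is a nonreal point of $E_\epsilon$ for some $s$ with $\operatorname{Re}s>0$. The smaller solution of $J_\epsilon(Z)=w(s)$ has $1<|Z|<\epsilon^{-1/2}$. By (11), $|T_N(s)|$ grows exponentially. If all the platoons are stable, so does $\|T_N\|_\infty$. ∎

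## Appendix B

*Proof of Theorem 4.* **Lower bounds.** Suppose that $\Delta>\pi$ and $\epsilon=0$, or that $\Delta>2\pi$ and $\epsilon$ is arbitrary. By continuity there are models $G,G'$ and a point $s_0$ with $\operatorname{Re}s_0>0$ at which $\arg(G/G')$ exceeds $\pi$ or $2\pi$, respectively. We claim that every admissible controller has $h\ge2\operatorname{Re}(1/s_0)$.

Otherwise $s_0$ lies in the disc $\{\operatorname{Re}(1/s)>h/2\}$. On this disc $\operatorname{Re}V>1$ for both models, by (5). If $\epsilon=0$, this means $|\arg M|<\pi/2$. For general $\epsilon$ it implies $Z\notin(-1,0]$. By Lemma 1 a), $w$ is then finite and outside $(-\infty,0]$, so $|\arg M|<\pi$.

These principal arguments are continuous on the disc and vanish at its real points. Their difference for the two models is therefore $\arg(G/G')$, which contradicts the choice of $s_0$. This proves c). Together with (7), it proves the lower bound in b).

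**Upper bounds.** Choose $\gamma>0$ so that $\Delta/2+2\gamma$ is less than $\pi/2$ in case a) and less than $\pi$ in case b). Put $\vartheta=\max\{\pi/2,\Delta/2+2\gamma\}$, and fix $G_0\in\mathcal G$.

At each frequency take the midpoint of the largest and smallest values of $\arg(G/G_0)$. In the variable $\xi=(1-s)/(1+s)$, this is a continuous odd function of the angle on the unit circle. By Fejér's theorem it is uniformly approximated by $\operatorname{Im}P(\xi)$, where $P$ is a real polynomial with $P(1)=0$. For large $l$, the filter $U=(1+P(\xi)/l)^l$ is stable, has a stable inverse and approximates $e^{P}$. We may thus assume that $Q_G=G/(G_0U)$ satisfies
$$|\arg Q_G(\jmath\omega)|\le\min\{\Delta/2+\gamma,\ Ct\},\qquad t=\frac\omega{1+\omega^2},$$
for all $G\in\mathcal G$ and $\omega>0$. The second bound holds for some $C$ because $Q_G$ is analytic and positive at $0$ and at $\infty$.

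For $0<a<1$ let
$$S_G=Q_G\,\frac{s+a}{s(1+as)} .$$
The last factor has phase $-\pi/2+\psi$, where $\psi=\arctan((1/a-a)t)$. If $a$ is small, then at each frequency $\psi\ge\pi/2-\gamma$ or $\psi\ge Ct$. In either case $|\arg S_G|\le\vartheta$. The bounded harmonic function $\arg S_G$ obeys the same bound in the right half-plane. Also $\operatorname{Re}S_G\ge-C_1$ there for some $C_1>0$, because $S_G-a/s$ is bounded.

Let $\nu$ be the common relative degree. For $k,\sigma>0$ take
$$R=\frac{k(s+a)}{s(1+as)(1+\sigma s)^\nu\,G_0\,U}.$$
This controller is proper, has no poles or zeros in $\operatorname{Re}s\ge0$, and has $R(0)=ka$. Its open loop satisfies $|M-kS_G|\le k\nu\sigma|sS_G|$. For fixed $k$ this tends to zero uniformly in the half-plane as $\sigma\to0$.

In case a), $\operatorname{Re}S_G\ge0$. For any $k$ and small $\sigma$ we get $\operatorname{Re}M\ge-1/4$, so $w$ avoids $D_2\supset E_\epsilon$. Letting $k\to\infty$ gives $h_\epsilon=0$.

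In case b), fix $\vartheta'\in(\vartheta,\pi)$ and set $k=\sin^2\vartheta'/(4\rho C_1)$. For small $\sigma$ we have $\operatorname{Re}M\ge-2kC_1$, and $|\arg M|\le\vartheta'$ wherever $|M|\ge1/4$. Suppose that $w\in E_\epsilon$. Then $u>0$ and $|w|<4$, so $|v|\ge|w|\sin\vartheta'$. It follows that
$$u=-|w|^2\operatorname{Re}M\le\frac{2kC_1v^2}{\sin^2\vartheta'}=\frac{v^2}{2\rho},$$
contrary to Lemma 1 c). So $R$ is admissible. Its lag is $4C_1/(a\,\Gamma\sin^2\vartheta')\le c_2(1-\epsilon)$. ∎

## Appendix C

*Proof of Theorem 5.* **Lower bounds in a).** Let $R$ be $\epsilon$-admissible for $\mathcal G^b$ with lag $h$. Put $x=\sqrt b$. We may assume $hx<2$, since otherwise $h\ge2/\sqrt b$. At the point $x$, (5) gives for every mass
$$1<\frac2{hx}\le V_m\le\frac{1+B(x)}{1-B(x)}=\frac{2+o(1)}{\theta x}.$$
Moreover, $M_\kappa(x)=\chi M_1(x)$, where $\chi=(x+b)/(\kappa x+b)\le1$ and $\chi\to1/\kappa$.

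For $\epsilon=0$, (4) gives $V_\kappa-1=\chi(V_1-1)$. Multiplying by $x$ yields $2/h\le2/(\kappa\theta)+o(1)$.

For general $\epsilon$, the right-hand side of (4) increases with $V>1$. Hence $V_\kappa\le V_1$ and
$$V_\kappa^2-1=\chi\,(V_1^2-1)\frac{V_\kappa+\Gamma}{V_1+\Gamma}\le\chi V_1^2 .$$
Multiplying by $x^2$ yields $4/h^2\le4/(\kappa\theta^2)+o(1)$, uniformly in $R$ and $\epsilon$.

**Design for PF.** Take $Z_\sigma$ from (8), which does not depend on $b$ or $m$. Write
$$\frac{Z_\sigma}{1-Z_\sigma}=\frac1{\theta_\sigma s}+P(s).$$
Here $P$ is stable and proper, with $\operatorname{Re}P(\jmath\omega)\ge-1/2$ and $|\operatorname{Im}P(\jmath\omega)|\le C|\omega|$.

The controller $R=Z_\sigma/(\kappa G_\kappa(1-Z_\sigma))$ is proper, has no poles or zeros in $\operatorname{Re}s\ge0$, and has lag $\kappa\theta_\sigma$. It gives
$$M_m=\Big(\frac1{\theta_\sigma s}+P\Big)\Lambda,\qquad\Lambda=\frac1m-\Big(\frac1m-\frac1\kappa\Big)\frac b{ms+b}.$$
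At $s=\jmath\omega$, $\omega>0$, we have $0<\operatorname{Re}\Lambda\le1$ and $0\le\operatorname{Im}\Lambda\le b/\omega$. Thus $\operatorname{Re}M_m\ge-1/2-Cb$ on the imaginary axis. The bound extends to the right half-plane because $M_m-1/(\kappa\theta_\sigma s)$ is stable and proper. So $R/(1+2Cb)$ is $0$-admissible. Let $b\to0$ and then $\sigma\to0$.

**Bidirectional design.** Fix $h>\sqrt\kappa\,\theta$, and then $\sigma$ with $h>\sqrt\kappa\,\theta_\sigma$. For small $b$ set
$$K=\frac{(1-Z_\sigma)^2}{s^2Z_\sigma},\qquad R=\frac1{bKA},\qquad\epsilon=1-\frac{b\,\theta_\sigma^2}h .$$
Again $R$ is proper, without poles or zeros in $\operatorname{Re}s\ge0$. Since $\log B$ is odd, $-\log Z_\sigma=\theta_\sigma s-\nu\sigma^2s^2/2+O(s^3)$. It follows that $K(0)=\theta_\sigma^2$ and $K'(0)=-\nu\sigma^2\theta_\sigma<0$. The lag is $h$, and
$$w_m=K(s)(ms^2+bs).$$
By symmetry it suffices to check admissibility in the first quadrant. Choose $K_0$ with $\kappa\theta_\sigma^4/h^2<K_0<\theta_\sigma^2$. There is $s_1>0$, independent of $b$, such that $|K|\ge K_0$ and $-\pi/2<\arg K\le0$ in that quadrant for $|s|\le s_1$.

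Let $|s|\le s_1$ and $\omega=\operatorname{Im}s$. The point $ms^2+bs=-u+\jmath v$ has $u\le\kappa\omega^2$ and $v\ge b\omega$. So it satisfies $v^2\ge(b^2/\kappa)u$. For a point with argument $\phi\in(\pi/2,\pi)$, this inequality says that the modulus is at least $(b^2/\kappa)|\cos\phi|/\sin^2\phi$, which increases with $\phi$. For $|\phi|\le\pi/2$ it holds automatically. It therefore survives the clockwise rotation by $K$, and $w_m$ satisfies $v^2\ge(K_0b^2/\kappa)u$. For small $b$,
$$2\rho=(1+o(1))\,\frac{b^2\theta_\sigma^4}{h^2}<\frac{K_0b^2}\kappa ,$$
so $w_m\notin E_\epsilon$ by Lemma 1 c).

Let $|s|\ge s_1$. Then $|Z_\sigma|<1$. The values $ms^2K=m(Z_\sigma+1/Z_\sigma-2)$, including those at $s=\infty$, form a compact subset of the sphere. This set misses $[-4,0]$ and does not depend on $b$. We have $w_m=ms^2K\,(1+b/(ms))$, and $E_\epsilon$ lies within distance $1-\epsilon=O(b)$ of $[-4,0]$. Hence $w_m\notin E_\epsilon$ for small $b$. This completes a).

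**Part b).** Fix $s$ with $\operatorname{Re}s\ge0$. If the common numerator of the open loops vanishes at $s$, then $s$ is not a closed-loop pole and all $y_i/y_1$, $i\ge2$, vanish there. Otherwise
$$(1+\epsilon+w_i)y_i=y_{i-1}+\epsilon y_{i+1},\qquad 2\le i\le N,\quad y_{N+1}=y_N. \tag{12}$$
The inverse open loop is affine in the mass. All $w_i$ thus lie on a segment that misses the convex set $c^{-1}E_\epsilon$. A separating line gives $\lambda=e^{\jmath\phi}$, $|\phi|\le\pi$, with $\operatorname{Re}(\lambda w_i)\ge p/c$ for all $i$, where $p=\sup_{w\in E_\epsilon}\operatorname{Re}(\lambda w)$.

Write $\bar\lambda+\epsilon\lambda=2a\bar\zeta$ with $a>0$ and $|\zeta|=1$. Then $2a\ge\max\{1-\epsilon,(1+\epsilon)|\cos\phi|\}$. The boundary parametrization in Lemma 1 gives $p=2a-(1+\epsilon)\cos\phi$, which is positive unless $\phi=0$. With $\eta=p(1/c-1)$ we obtain $\operatorname{Re}[\lambda(1+\epsilon+w_i)]\ge2a+\eta$.

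Define $\Phi_i=\operatorname{Re}(\lambda\bar y_iy_{i-1})-a|y_i|^2$. Multiplying (12) by $\lambda\bar y_i$ and taking real parts gives
$$\Phi_i-\Phi_{i+1}\ge\eta|y_i|^2+a|y_{i+1}-\zeta y_i|^2\quad(i<N),\qquad \Phi_N\ge\eta|y_N|^2 .$$
Hence $0\le\Phi_i\le\Phi_2\le|y_1|^2/(4a)$. In particular $\eta|y_i|^2\le|y_1|^2/(4a)$, which bounds $y_i$ when $\phi$ is bounded away from zero.

For the remaining $\phi$, the same inequalities give $|y_2|\le|y_1|/a$ and $|y_i-\zeta y_{i-1}|\le|y_1|/(2a)$ for $i\ge3$. For these $i$,
$$\big(\operatorname{Re}(\lambda\bar\zeta)-a\big)|y_i|^2-\frac{|y_i||y_1|}{2a}\le\Phi_i\le\frac{|y_1|^2}{4a}.$$
The coefficient of $|y_i|^2$ tends to $(1-\epsilon)/2$ as $\phi\to0$, so $y_i$ is bounded for small $\phi$ as well.

Altogether $|y_i|\le C(\epsilon,c)|y_1|$. Taking $y_1=0$ shows that $s$ is not a closed-loop pole. Taking $y_1=1$ gives the norm bound. ∎
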